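# A Short Analysis of Multi-scale Testing for Non-stationary Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of tracking equilibria of a changing Markov game from bandit feedback. Jiang, Cui, Xiong, Fazel and Du showed that a black-box multi-scale testing algorithm has dynamic regret $\widetilde O(\Delta^{1/5}T^{4/5})$ over $T$ episodes, without knowing the total variation $\Delta$. We give a short, self-contained proof of their theorem, for the same algorithm and with the same dependence on the oracles. The proof fixes one resolution $\rho$ and counts the disjoint intervals over which the game moves by more than about $\rho$. It needs no partition into near-stationary intervals, no Hölder inequality, and no guarantee that every test finishes. The same inequality gives their bound in terms of the number of switches. It also shows that, for learning oracles of sample complexity $O(\epsilon^{-2})$, changing one exponent in the algorithm improves the regret to $\widetilde O(\Delta^{1/4}T^{3/4}+T^{2/3})$.

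## 1 Introduction

In multi-agent reinforcement learning (MARL), several players learn to act in a shared unknown environment, and success is usually measured by their distance from equilibrium. When the environment changes, a learned equilibrium goes stale. Under bandit feedback, finding this out is expensive, because a player has to deviate in order to learn whether deviating pays.

Jiang et al. (2024) resolve this tension with a black-box reduction. Their algorithm learns an equilibrium, plays it while testing it at random times and at several accuracies, and restarts when a test rejects. Their main theorem bounds its regret when the amount of change is unknown. The proof cuts each block of the algorithm into near-stationary intervals of varying lengths and then reassembles the pieces.

We show that this decomposition can be dropped. The algorithm's own schedule already divides time into slots, and it is enough to count them.

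### 1.1 Main Contributions and Novelties

**1. One count in place of the partition (Section 4).** For a resolution $\rho$, used only in the analysis, at most $K=O(\min\{L,\Delta/\rho\})$ disjoint intervals carry variation of order $\rho$, where $L$ is the number of switches. This count pays both for tests spoiled by drift and for early restarts.

**2. A short proof of the main theorem (Section 5).** We prove one regret inequality for every $\rho$ (Proposition 1). Two choices of $\rho$ give Theorems 1 and 2 of Jiang et al. (2024). We use none of their lemmas.

**3. A better rate from the same proof (Section 5.2).** For $O(\epsilon^{-2})$-sample learning oracles, a retuned algorithm attains the exponents $\Delta^{1/4}T^{3/4}$, which Jiang et al. obtain only when $\Delta$ is known.

### 1.2 Related Work

**Non-stationary single-agent learning.** Randomly scheduled checks at many scales were developed by Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). We keep their waiting-time idea: among many chances to detect a change, one is soon taken. Our revealing slots play the role of the bad segments of Suk and Kpotufe (2022).

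**Variation thresholds.** Charging variation to fixed batches appears in Besbes et al. (2014). Luo et al. (2018) use a fixed variation threshold, supplied as an input to their tuned algorithms. In online convex optimization, Wang et al. (2026) reduce dynamic regret to switching regret, and Li et al. (2026) optimize a variation threshold in the analysis. Thresholding is thus a familiar device. Our observation is that one threshold serves all blocks, all test accuracies and all restarts at once.

**Non-stationary multi-agent learning.** Zhang et al. (2022) and Anagnostides et al. (2023) study time-varying games with full-information feedback. The closest work is Jiang et al. (2024), and we know of no other proof of their theorem. The algorithm and the oracle model are theirs. So are two steps that we reuse: a rejection certifies variation, and block costs grow geometrically between restarts.

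## 2 Preliminaries

A Markov game $M$ has $m$ players, finite state and action spaces, a fixed initial state and horizon $H$. Its transition kernels are $P_h$ and its mean rewards are $R_{h,i}\in[0,1]$. Let $V_i^M(\pi)$ be the expected return of player $i$ under the joint policy $\pi$.

**Notions of equilibria.** The equilibrium gap is
$$\mathrm{Gap}^M(\pi)=\max_{i\in[m]}\max_{\phi\in\Phi_i}\big(V_i^M(\phi\diamond\pi)-V_i^M(\pi)\big),$$
where $\phi\diamond\pi$ is the policy that results when player $i$ applies the deviation $\phi$. For coarse correlated equilibria, a deviation replaces the player's policy. Nash equilibria use the same deviations, with $\pi$ a product policy. For correlated equilibria, deviations are strategy modifications. Our proof covers all three notions.

**Non-stationarity measure.** Episode $t$ is played in the game $M^t$, and the sequence of games is fixed in advance. Put
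$$\|M-M'\|_1=\sum_{h=1}^H\big(\|P_h-P'_h\|_1+\|R_h-R'_h\|_1\big),\qquad \Delta_{[s,e]}=\sum_{t=s}^{e-1}\|M^{t+1}-M^t\|_1 .$$
Let $\Delta=\Delta_{[1,T]}$, and let $L$ be the number of $t<T$ with $M^{t+1}\ne M^t$.

**Dynamic regret.** Write $g_t(\pi)=\mathrm{Gap}^{M^t}(\pi)$. If $\pi^t$ is played in episode $t$, then $\mathrm{Regret}(T)=\sum_{t=1}^Tg_t(\pi^t)$.

**Base algorithms.** We use the two oracles of Jiang et al. (2024). Each call uses fresh randomness and at least one episode. Throughout, $c_1,c_2\ge2$ and $\alpha\in\{-2,-3\}$.

**Assumption 1 (learning).** $\mathsf{Learn\_EQ}(\epsilon)$ runs on an interval $I$ of at most $c_1\epsilon^\alpha$ episodes. With probability at least $1-\delta$, its output $\pi$ satisfies $g_s(\pi)\le\epsilon+c_1^\Delta\Delta_I$ for some $s\in I$.

**Assumption 2 (testing).** $\mathsf{Test\_EQ}(\pi,\eta)$ takes $c_2\eta^{-2}$ episodes. Suppose it is run on a fixed sequence of games with total variation $v$. With probability at least $1-\delta$, it returns False if the gap of $\pi$ exceeds $2\eta+c_2^\Delta v$ in all these games, and True if the gap is at most $\eta-c_2^\Delta v$ in all of them.

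A call is *correct* if its output meets its guarantee.

**Conventions.** As in the original analysis, an episode costs at most $1$. If gaps range up to $H$, our proofs apply to the gaps truncated to $[0,1]$, so all bounds hold after multiplication by $H$. We put $\check\Delta=\max\{c_1^\Delta,c_2^\Delta,H\}\Delta$. Jiang et al. leave the $H$ implicit, and $c_1^\Delta\ge H$ for every oracle in their Table 2. The notation $\widetilde O$ hides polylogarithmic factors in $T$, $c_1$ and $1/\delta$.

## 3 Challenges in the Analysis

Three things can go wrong when a policy is monitored by tests. The table shows how each proof handles them. Lemma numbers in the middle column refer to the arXiv version of Jiang et al. (2024).

| Difficulty | Original proof | This proof |
|---|---|---|
| The game moves during a test. | Partition each block adaptively, bound delays across the pieces, and apply Hölder and Cauchy–Schwarz (Lemmas 6–8). | At most $K$ slots per level drift. |
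| Short tests interrupt long ones. | Show by Bernstein's inequality that no test is ever aborted (Lemma 5). | By Markov's inequality, a test has room with probability at least $1/2$. |
| Restarts repeat the cost of learning. | Bound their number by Hölder (Lemma 9), then sum by Hölder again. | At most $K$ restarts come early. The others are cheap per episode. |

## 4 Warm-Up: Counting Changes at One Resolution

We start with a form of the simulation lemma (Kearns and Singh, 2002).

**Lemma 1.** For every policy $\pi$, interval $I$ and $s,t\in I$, we have $|g_s(\pi)-g_t(\pi)|\le2H\Delta_I$.

From now on, fix a number $\rho\in(0,1]$. The algorithm does not know it. Set
$$\kappa=3(c_1^\Delta+c_2^\Delta+2H),\qquad K=\min\{L,\ \kappa\Delta/\rho\}.$$

**Definition 1.** An interval $I\subseteq[1,T]$ *drifts* if $\kappa\Delta_I>\rho$.

Such an interval contains a switch and uses more than $\rho/\kappa$ of the total variation. Therefore
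$$\text{any family of pairwise disjoint drifting intervals has at most }K\text{ members.}\tag{1}$$
On all other intervals, the oracles behave essentially as in a stationary game.

**Lemma 2.** Suppose $I\subseteq[1,T]$ does not drift. Consider a correct call $\mathsf{Test\_EQ}(\pi,\eta)$ whose episodes, not necessarily consecutive, lie in $I$.

- **(a)** If $\eta\ge\rho$ and $g_t(\pi)>3\eta$ for some $t\in I$, the call returns False.
- **(b)** If $\pi$ came from a correct call $\mathsf{Learn\_EQ}(\epsilon)$ inside $I$, with $\epsilon\ge\rho$ and $\eta\ge\sqrt2\,\epsilon$, the call returns True.

## 5 Unknown Non-Stationarity Budget

We describe the algorithm with an exponent $\beta$. **The choice $\beta=4$ is Algorithm 2 of Jiang et al. (2024).** When $\alpha=-2$ we also allow $\beta=3$, which is used only in Corollary 1.

### 5.1 Multi-scale Test Scheduling

A *block of order $n$* is planned to last $2^n$ episodes. Its parameters are
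$$\epsilon_n=2^{-n/\beta},\qquad \eta_q=\sqrt{c_2/2^q},\qquad p_q=\epsilon_n^2/\eta_q,$$
$$c=\Big\lceil1+\log_2\max\big\{5\sqrt{c_2},\,2\log\tfrac1\delta\big\}\Big\rceil,\qquad Q_n=\max\Big\{0,\ \min\big\{\lfloor\log_2(c_2\epsilon_n^{-2}/2)\rfloor,\ n-c\big\}\Big\}.$$
Only orders $n\ge N$ are used, where $N$ is the least $n\ge0$ with $c_1\epsilon_n^\alpha\le2^n$. (This is the definition in the text of Jiang et al. Their pseudocode misprints the accuracy in this condition.)

The block first calls $\mathsf{Learn\_EQ}(\epsilon_n)$ and receives $\pi$. The remaining episodes form the *committing phase*. Number the episodes of the block from $0$. For $0\le q\le Q_n$, the *slots of level $q$* are the intervals $[j2^{c+q},(j+1)2^{c+q})$ that lie in the planned block.

Each slot of level $q$ that starts in the committing phase independently receives, with probability $p_q$, a call $\mathsf{Test\_EQ}(\pi,\eta_q)$. This call needs $2^q$ episodes. Each episode goes to the unfinished test of lowest level whose slot contains it. If there is no such test, the players follow $\pi$. A test that is unfinished at the end of its slot is aborted. The block stops as soon as a test returns False.

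To state the cost of a block, put
$$\Gamma=2^cc_2=\widetilde O(c_2^{3/2}),\qquad \bar n=1+4\log_2c_1+\log_2T,\qquad \iota=\ln(e\bar n/\delta),$$
$$F(x)=x^{1-\beta}+c_1x^{\alpha}+\bar n\iota\Gamma x^{-2}.$$

**Lemma 3.** Consider a block of order $n\le\bar n$. Let $B\subseteq[1,T]$ be the interval of its episodes that are actually played, and let $d_q(B)$ be the number of its drifting level-$q$ slots contained in $B$. Given the history before the block, the following holds with probability at least $1-2\delta$. If all tests completed in $B$ are correct, then
$$\sum_{t\in B}g_t(\pi^t)\le31F(\epsilon_n)+5\rho|B|+\sum_{q:\ \eta_q>\rho}\frac{5\Gamma}{\eta_q}\,d_q(B).\tag{2}$$

*Remark 1.* An episode with gap of order $\eta_q$ is charged to its level-$q$ slot, so a slot collects $O(\Gamma/\eta_q)$. A charged slot that does not drift ends the block with probability of order $p_q$. Each level therefore costs about $\Gamma/(\eta_qp_q)=\Gamma\epsilon_n^{-2}$, apart from its drifting slots.

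### 5.2 Main Algorithm

> **Algorithm 1** (multi-scale testing; Jiang et al., 2024). Play blocks of orders $N,N+1,N+2,\dots$ in turn. Whenever a test returns False, start again from order $N$.

All our bounds follow from one inequality.

**Proposition 1.** Under Assumptions 1 and 2, for each fixed $\rho\in(0,1]$, with probability at least $1-3T\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le253\,F(\rho)\,\big(1+K+\rho^\beta T\big).$$

*Remark 2.* A block of accuracy $\rho$ has length $\rho^{-\beta}$ and costs about $F(\rho)$. The bound pays for enough such blocks to cover the horizon, plus one for each of $K$ changes.

Balancing $K$ against $\rho^\beta T$ gives the main theorem.

**Theorem 1** (Jiang et al., 2024, Theorem 1). Let $\beta=4$ and $D=\max\{\check\Delta,T^{-1/4}\}$. With probability at least $1-3T\delta$,
$$\mathrm{Regret}(T)=\begin{cases}\widetilde O\big(D^{1/5}T^{4/5}+(c_1+c_2^{3/2})D^{2/5}T^{3/5}\big),&\alpha=-2,\\[2pt] \widetilde O\big(c_1D^{1/5}T^{4/5}+c_2^{3/2}D^{2/5}T^{3/5}\big),&\alpha=-3.\end{cases}$$

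*Remark 3.* This contains the original statement, from which it differs in three ways.

- The original failure probability is $3QT\delta$, where $Q$ is the top level.
- The original bound has the extra term $c_2\min\{\widetilde\Delta^{1/3}T^{2/3},\widetilde\Delta^{1/2}T^{5/8}\}$, where $\widetilde\Delta=c_2^\Delta\Delta$. That term is dominated by the other two, by the weighted AM–GM inequality, and it does not arise here.
- The original has $\check\Delta$ in place of $D$, because its Appendix C.2 assumes the variation is large enough to absorb an additive constant. The floor $T^{-1/4}$ makes this assumption explicit. Without a floor, the bound would be zero for a stationary game.

**Theorem 2** (Jiang et al., 2024, Theorem 2). Let $\beta=4$ and $\ell=L+1$. With probability at least $1-3T\delta$,
$$\mathrm{Regret}(T)=\begin{cases}\widetilde O\big(\ell^{1/4}T^{3/4}+(c_1+c_2^{3/2})\ell^{1/2}T^{1/2}\big),&\alpha=-2,\\[2pt] \widetilde O\big(c_1\ell^{1/4}T^{3/4}+c_2^{3/2}\ell^{1/2}T^{1/2}\big),&\alpha=-3.\end{cases}$$

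**Corollary 1.** Let $\alpha=-2$ and $\beta=3$. With probability at least $1-3T\delta$,
$$\mathrm{Regret}(T)=\widetilde O\Big((c_1+c_2^{3/2})\min\big\{(L+1)^{1/3}T^{2/3},\ \check\Delta^{1/4}T^{3/4}+T^{2/3}\big\}\Big).$$

## 6 Conclusions

Multi-scale testing can be analyzed by counting drifting intervals at a single resolution. This treats switches and total variation together, and it shows how the rate depends on the accuracy assigned to a block. We leave two questions open. First, are the exponents in Corollary 1 optimal? Second, what can be guaranteed when the games react to past play? Our proof of Lemma 3 relies on their being fixed in advance.

## A Omitted Proofs in Section 4

**Proof of Lemma 1.** Run one policy in two games $M$ and $M'$, coupling the trajectories so that they agree for as long as possible. They separate with probability at most $\sum_h\|P_h-P_h'\|_1$, and then their sums of mean rewards differ by at most $H$. Otherwise these sums differ by at most $\sum_h\|R_h-R'_h\|_1$. So every value changes by at most $H\|M-M'\|_1$. A gap is a maximum of differences of two values, and $\|M^s-M^t\|_1\le\Delta_I$. ∎

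**Proof of Lemma 2.** By the triangle inequality, the games seen by the test have variation $v\le\Delta_I$. Since $I$ does not drift, $(c_1^\Delta+c_2^\Delta+2H)\Delta_I\le\rho/3$. For every $s\in I$, Lemma 1 gives
$$\text{in case (a):}\quad g_s(\pi)>3\eta-2H\Delta_I\ge2\eta+c_2^\Delta v,$$
$$\text{in case (b):}\quad g_s(\pi)\le\epsilon+(c_1^\Delta+2H)\Delta_I\le\tfrac43\epsilon-c_2^\Delta v\le\eta-c_2^\Delta v.$$
Correctness of the test gives both claims. ∎

## B Omitted Proofs in Section 5

### B.1 Single Block Analysis

The definitions give $c\ge4$ and $\min\{c_2\epsilon_n^{-2}/4,\,2^{n-c}\}\le2^{Q_n}\le c_2\epsilon_n^{-2}/2$. Hence
$$\sqrt2\,\epsilon_n\le\eta_{Q_n}\le\max\big\{2\epsilon_n,\sqrt{\Gamma/2^n}\big\}.\tag{3}$$
The $p_q$ increase geometrically, with ratio $\sqrt2$, up to $p_{Q_n}\le\epsilon_n/\sqrt2$. So $\sum_qp_q\le3\epsilon_n$. For any interval $I$, the tests scheduled in slots contained in $I$ therefore have expected total length at most
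$$\sum_{q=0}^{Q_n}\frac{|I|}{2^{c+q}}\,p_q\,2^q\le\frac{\epsilon_n|I|}{4}.\tag{4}$$

**Proof of Lemma 3.** Learning costs at most $c_1\epsilon_n^\alpha$. Condition on the history up to the end of learning. Then $\pi$ is fixed, and the scheduling coins are still independent.

*Step 1: the cost of testing.* The total length $X$ of the scheduled tests is a sum of independent variables in $[0,b]$, where $b=c_2\epsilon_n^{-2}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{X/b}\le e^{2\mathbb EX/b}$. By Markov's inequality and (4), with probability at least $1-e^{-\iota}\ge1-\delta$,
$$X\le2\,\mathbb EX+\iota b\le2^n\epsilon_n+\iota c_2\epsilon_n^{-2}.\tag{5}$$

*Step 2: few revealing slots are played.* Fix a level $1\le q\le Q_n$ with $\eta_q>\rho$. Call a slot of this level *revealing* if it starts in the committing phase, ends by episode $T$, does not drift, and contains an episode $t$ with $g_t(\pi)>3\eta_q$. The definition refers to the planned block, so the list of revealing slots does not depend on the coins.

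Call a revealing slot *served* if it receives a test and the lower-level tests scheduled inside it have total length at most half the slot. By (4) and Markov's inequality, this has probability at least $p_q/2$. Different slots of level $q$ involve disjoint sets of coins, so they are served independently.

Let $k_q=\lceil2\iota/p_q\rceil$. If there are at least $k_q$ revealing slots, the probability that none of the first $k_q$ is served is at most $(1-p_q/2)^{k_q}\le e^{-\iota}\le\delta/\bar n$. Exclude this event for all levels, at a total cost of at most $\delta$.

Slots are nested, so only lower-level tests inside a slot can interrupt its test. A served slot leaves its test at least $2^{c+q-1}\ge2^q$ episodes. That test therefore finishes unless the block has already stopped. If it finishes and is correct, it returns False by Lemma 2(a). In either case the block is over by the end of the slot. Hence $B$ contains at most $k_q$ revealing slots of level $q$.

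*Step 3: the cost of following $\pi$.* Consider the episodes of $B$ in which no oracle runs. Those with $g_t(\pi)\le5\max\{\rho,\eta_{Q_n}\}$ cost at most
$$5\rho|B|+5\cdot2^n\eta_{Q_n}\le5\rho|B|+10\cdot2^n\epsilon_n+5\Gamma\epsilon_n^{-2},\tag{6}$$
by (3) and $2^{n/2}\le\epsilon_n^{-2}$.

For each remaining episode $t$, let $q$ be the least level with $3\eta_q<g_t(\pi)$. Then $1\le q\le Q_n$, because $3\eta_{Q_n}<g_t(\pi)\le1<3\eta_0$. By minimality, $g_t(\pi)\le3\sqrt2\,\eta_q\le5\eta_q$, which also forces $\eta_q>\rho$. Since $q\le n-c$, the level-$q$ slots tile the block. Charge $g_t(\pi)$ to the one containing $t$.

A level-$q$ slot has length $\Gamma/\eta_q^2$, so it is charged at most $5\Gamma/\eta_q$. At most two charged slots of level $q$ extend outside the played part of the committing phase. Every other one either drifts or is revealing. As $k_q+2\le5\iota/p_q$, the total charge at level $q$ is at most
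$$\frac{5\Gamma}{\eta_q}\big(2+k_q+d_q(B)\big)\le25\,\iota\Gamma\epsilon_n^{-2}+\frac{5\Gamma}{\eta_q}\,d_q(B).\tag{7}$$

Add the cost of learning, (5), (6), and (7) over at most $\bar n$ levels. Since $2^n\epsilon_n=\epsilon_n^{1-\beta}$, this gives (2). ∎

### B.2 Proof for Proposition 1

We have $1\le N\le1+4\log_2c_1$, and minimality of $N$ gives $c_1\epsilon_N^\alpha>2^{N-1}$. If $\rho>\epsilon_N$, then $\rho^\beta F(\rho)\ge c_1\epsilon_N^{\alpha+\beta}>1/2$, and the claimed bound exceeds $T$. So assume $\rho\le\epsilon_N$.

*The good event.* A block of order $n>N$ follows a complete block of length $2^{n-1}$. Hence every block that starts by episode $T$ has order at most $\bar n$. At most $T$ blocks and at most $T$ oracle calls play their first episode by then.

The schedule determines which episodes are allotted to each test. So, given the schedule and the past, each call has probability at most $\delta$ of finishing with an incorrect output. By Lemma 3 and a union bound, with probability at least $1-3T\delta$, all completed calls are correct and (2) holds for all blocks. We work on this event.

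*Drifting slots.* For each $q$, the slots counted by the numbers $d_q(B)$ are pairwise disjoint. So $\sum_Bd_q(B)\le K$ by (1). Also $\sum_{q:\eta_q>\rho}1/\eta_q\le4/\rho$. Writing $n(B)$ for the order of $B$ and summing (2), we get
$$\mathrm{Regret}(T)\le31\sum_BF(\epsilon_{n(B)})+5\rho T+20\,\Gamma K/\rho.\tag{8}$$

*Restarts.* The restarts cut $[1,T]$ into segments. Every term of $F(x)$ is a multiple of $x^{-a}$ with $2\le a\le\beta\le4$. Hence $F$ is decreasing, $x^\beta F(x)$ is nondecreasing, and $F(\epsilon_{n-1})\le F(\epsilon_n)/\sqrt2$. A segment $J$ whose last block has order $n$ therefore contributes at most $4F(\epsilon_n)$ to the sum in (8). There are two cases.

- **$\epsilon_n\ge\rho$.** Then $F(\epsilon_n)\le F(\rho)$. Unless $J$ is the final segment, its last block ends with a False. That block drifts, by Lemma 2(b) and (3). By (1), there are at most $K+1$ such segments.
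- **$\epsilon_n<\rho$.** Then $n>N$, so $|J|\ge2^{n-1}$. Hence $F(\epsilon_n)=2^n\epsilon_n^\beta F(\epsilon_n)\le2|J|\rho^\beta F(\rho)$.

It follows that
$$\sum_BF(\epsilon_{n(B)})\le4F(\rho)\big(K+1+2\rho^\beta T\big).$$
Substitute this into (8), and use $\rho\le\rho^\beta F(\rho)$ and $\Gamma/\rho\le F(\rho)$. We obtain
$$\mathrm{Regret}(T)\le F(\rho)\big(124+144K+253\rho^\beta T\big).\qquad∎$$

### B.3 Proofs for Theorems 1 and 2 and Corollary 1

Note that $K\le\min\{L,12\check\Delta/\rho\}$. Whenever $1+K=O(\rho^\beta T)$, Proposition 1 gives
$$\mathrm{Regret}(T)=\widetilde O\Big(T\big(\rho+c_1\rho^{\beta+\alpha}+c_2^{3/2}\rho^{\beta-2}\big)\Big).\tag{9}$$
This bound is trivially true for $\rho>1$. It remains to choose $\rho$.

- **Theorem 1.** Take $\rho=(D/T)^{1/5}$, so that $\rho^4T=D/\rho\ge1$.
- **Theorem 2.** Take $\rho=((L+1)/T)^{1/4}$, so that $\rho^4T=L+1$.
- **Corollary 1.** Let $D'=\max\{\check\Delta,T^{-1/3}\}$, and take the smaller of $((L+1)/T)^{1/3}$ and $(D'/T)^{1/4}$. Then either $\rho^3T=L+1$ or $\rho^3T=D'/\rho\ge1$.

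In each case $1+K\le13\rho^\beta T$, and (9) is the stated bound. ∎
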